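# Learning dynamical systems at an almost parametric rate with Gaussian process state-space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the empirical Bayes posterior of the Gaussian process state-space model. Suppose that $T$ observations come from a stable system with additive Gaussian noise, whose nonlinearities have bounded local oscillation but need not be continuous. The unknown noise variances, including that of the process noise, are learned, and the length scale maximizes the marginal likelihood over a grid. We prove that the squared Hellinger error of the one-step predictors, averaged over the record, is at most $T^{-1+C/\log\log T}$ in any fixed dimension. For Hölder systems it is at most $T^{-1}e^{C\sqrt{\log T}}$. Further results hold when the state is measured with noise of known variance. For a relay, the loss in log marginal likelihood is $T^{\Theta(1/\log\log T)}$, and it becomes at least a power of $T$ if the process noise variance is fixed at its true value. The posterior also recovers every bounded nonzero transition function, together with the process noise variance. For $\beta$-Hölder transition functions, $0<\beta\le1$, it does so at the minimax rate $(\log T)^{-\beta/2}$ in a truncated $L^2$ distance.

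## I. Introduction

Nonlinear dynamical systems must often be learned from noisy data with little knowledge of the nonlinearity. A standard tool is the Gaussian process state-space model (GP-SSM) [2]–[4], which places Gaussian process (GP) priors on the functions in
$$
\begin{aligned}
x_{t+1}&=f(x_t)+w_t, & w_t&\sim\mathcal N(0,\sigma^2I),\\
y_t&=g(x_t)+e_t, & e_t&\sim\mathcal N(0,\tau^2I).
\end{aligned}\tag{1}
$$
The state $x_t\in\mathbb R^d$ is hidden and $y_t\in\mathbb R^{d_y}$ is observed. The initial state $x_1\sim\mathcal N(0,I)$ and all noise terms are independent.

Lindholm and Lindsten [1] showed how particle stochastic approximation EM (PSAEM) can tune the length scale of the prior by empirical Bayes while the posterior is being sampled. Their theory concerns a fixed record and a growing number of iterations. It leaves open whether the posterior that is being computed learns the system as the record grows.

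There are two reasons for doubt. First, the usual GP theory gives the squared error $T^{-2\beta/(2\beta+d)}$ for $\beta$-Hölder functions, up to logarithms [5]. This is slow for rough systems with several states. Second, a rapidly oscillating function of a noisy state looks like noise. A model that is free to choose both its length scale and its noise variance might explain the noise by spurious dynamics.

We show that the second effect removes the first difficulty. By giving up a vanishing amount of noise variance, the GP can imitate a rough system almost exactly, and the prediction error becomes $T^{-1+o(1)}$. When the state is measured with noise of known variance and the true $f$ is bounded and nonzero, we also show that the spurious part of the learned dynamics disappears.

## II. Problem formulation and conceptual solution

We write $F:\mathbb R^d\to\mathbb R^{d'}$ for the unknown function and consider two settings.

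1. **(Black-box setting)** $F=(f,g)$, and both $\sigma^2$ and $\tau^2$ are unknown.
2. **(Sensor setting)** $g(x)=x$ and $\tau>0$ is known. Here $F=f$, and $\sigma^2$ is unknown.

The parameter $\theta$ consists of $F$ and the unknown variances. The subscript $0$ marks the true system. The law of $y_{1:T}$ is $P_\theta$, with density $p_\theta$.

Under the prior $\Pi_\eta$, the coordinates of $F$ are independent centered GPs with covariance $\kappa((x-x')/\eta)$, and they are independent of the variances. Empirical Bayes chooses the length scale $\widehat\eta$ by maximizing $p_\eta=\int p_\theta\,\Pi_\eta(d\theta)$. It then reports the posterior $\Pi_{\widehat\eta}(\cdot\mid y_{1:T})$.

We measure prediction in two ways. The *regret*
$$
\operatorname{Reg}_T(\eta)=\log p_0(y_{1:T})-\log p_\eta(y_{1:T})
$$
is the cumulative excess log loss of the Bayesian one-step predictor over the exact predictor of the true system. Averaging $p_\eta$ over at most $T$ length scales gives a causal predictor whose regret exceeds that of the best one by at most $\log T$. The *prediction error* of a single model on the record is
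$$
D_T(\theta)=\frac1T\sum_{t=1}^T d_H^2\big(p_\theta(\cdot\mid y_{1:t-1}),\,p_0(\cdot\mid y_{1:t-1})\big),
$$
where $d_H^2(p,q)=1-\int\sqrt{pq}$.

The usual way to bound these quantities is to find prior mass uniformly close to $F_0$. If $F_0$ has a jump, there is none. We look instead for functions that oscillate around $F_0$, so that their local distribution of values resembles that of $F_0$ plus a little Gaussian noise.

## III. Related work and contributions

Particle Gibbs inference for the GP-SSM was introduced in [2]. It was combined with stochastic approximation EM in [3] and [1], and with basis expansions in [4]. Later work includes mixing bounds for the particle kernel [7] and more efficient GP-SSM estimation [8]. These contributions concern computation.

On the statistical side, rates for GP priors and for empirical Bayes were obtained in [5], [6]. Guarantees for dynamics with observed states appear in [9], and posterior consistency for partially observed Markov models in [10]. Deconvolution estimators show that Gaussian measurement error leads to logarithmic rates for regression functions [11] and transition densities [12] of finite smoothness.

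The closest results concern independent data. Ghosal and van der Vaart [13] used moment matching to obtain nearly parametric rates for Dirichlet mixtures of normals. Pati, Bhattacharya and Dunson [14] studied a GP applied to a uniform latent variable; see also [15]. They also match moments, and obtain nearly parametric rates in special cases by concentrating the prior near a quantile function.

That reduction is unavailable in (1). The argument of $F$ links consecutive time steps, so the values of $F$ cannot be rearranged freely. Our main contribution is a bound on the prior mass that needs no smoothness of $F_0$. We also prove that its order is sharp for a relay, and that the posterior separates dynamics from process noise in the sensor setting. We are not aware of earlier results of these kinds for the GP-SSM.

Besides moment matching, we borrow two ideas. Brouwer's theorem was used to construct exact equal-weight quadratures in [16]. The combination of a square-root likelihood bound with a bound on the maximal likelihood follows [17].

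## IV. Imitating noise by oscillation

### A. Splitting the process noise

Let $\varphi_v$ be the density of $\mathcal N(0,vI)$. Fix $v>0$ such that $2v\le\min(1,\sigma^2)$ for every admissible $\sigma$. We may generate (1) by drawing $z_1\sim\mathcal N(0,(1-v)I)$ and then
$$
x_t\sim\mathcal N(z_t,vI),\qquad z_{t+1}\sim\mathcal N(f(x_t),(\sigma^2-v)I).
$$
Given the past and $z_t=z$, the pair $(z_{t+1},y_t)$ has density
$$
q_\theta(z;z',y)=\int\varphi_v(z-x)\,\varphi_{\sigma^2-v}(z'-f(x))\,\varphi_{\tau^2}(y-g(x))\,dx.\tag{2}
$$
Thus the data depend on $F$ only through a Gaussian blur of its graph.

### B. Matching moments

Put $R=\lceil\log T\rceil$, $Q=[-R,R]^d$ and $Q^+=[-R-1,R+1]^d$. Divide $Q$ into cubic cells of side $h$, and let $b\ge h$ bound the oscillation of $F_0$ on each cell. In a cell $c$ with center $x_c$, we describe a function $F$ by
$$
U_c[F](\xi)=\frac{F(x_c+h\xi)-F_0(x_c)}{b},\qquad \xi\in \mathcal I=[-\tfrac12,\tfrac12]^d.
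$$
Fix an even integer $k$. Let $\xi$ be uniform on $\mathcal I$, and let $\zeta$ be an independent standard normal vector in $\mathbb R^{d'}$. Define
$$
\mu_c=\operatorname{Law}\big(\xi,\;U_c[F_0](\xi)+\zeta/\sqrt k\big).
$$
We say that $F$ *matches* if, in every cell, $(\xi,U_c[F](\xi))$ has the same moments of total degree at most $k$ as $\mu_c$. A matching function supplies the noise variance $b^2/k$. If this amount is subtracted from the unknown variances, the error in (2) is of order $(Cb/\sqrt k)^k$ per unit volume.

### C. Finding prior mass

The added Gaussian term gives $\mu_c$ a density of at least $e^{-Ck}$ on a fixed box. Consequently the moment equations can still be solved after any perturbation of size $e^{-Ck}$, by adjusting $e^{O(k)}$ coefficients. The GP therefore only has to be controlled to the coarse accuracy $e^{-Ck}$, apart from those coefficients. This is why the cost in prior mass is small.

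## V. Convergence

The letters $c,C$ denote positive constants. They may depend on the dimensions, the prior and the true system, but not on $T$. All statements are for sufficiently large $T$.

### A. Theoretical results

We use the following assumptions.

**(A1)** The covariance function satisfies $\kappa\ge0$, $\kappa(0)=1$, $\int(1+|x|)\kappa(x)\,dx<\infty$ and $1-\kappa(x)\le C|x|^{4\alpha}$ for some $\alpha\in(0,\frac12]$. The unknown variances lie in $V=[v_-,v_+]\subset(0,\infty)$, and their joint prior density is bounded below by a positive constant.

**(A2)** The true values of the unknown variances are interior points of $V$. The function $F_0$ is Borel. For some $\beta\in[0,1]$, $\varrho<1$ and $B<\infty$,
$$
|F_0(x)-F_0(x')|\le B|x-x'|^\beta\quad\text{if }0<|x-x'|\le1,\qquad |f_0(x)|\le\varrho|x|+B.
$$

**(A3)** The grid $\mathcal H_T\subset[1/T,T]$ is deterministic, has at most $T$ points, and contains all powers of $2$ in $[1/T,1]$. The estimate $\widehat\eta\in\mathcal H_T$ satisfies one of the following:

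- (i) $p_{\widehat\eta}(y_{1:T})\ge T^{-1}\max_{\eta\in\mathcal H_T}p_\eta(y_{1:T})$;
- (ii) $\kappa$ is a Matérn covariance and $|\log\widehat\eta|\le\sqrt{\log T}$.

*Remark:* The squared exponential and all Matérn covariances satisfy (A1). Every bounded Borel function satisfies the inequalities in (A2) with $\beta=0$.

Define
$$
\ell_T=\frac{\log T}{\log\log T},\qquad 
L_T=\begin{cases}\ell_T,&\beta=0,\\ \sqrt{\log T},&\beta>0.\end{cases}
$$
In both cases $e^{CL_T}=T^{o(1)}$.

**Theorem 1 (Prior mass).** *Assume (A1)–(A3), in either setting. There is a deterministic $\eta_*\in\mathcal H_T$ such that*
$$
\Pi_\eta\big(\|P_\theta-P_0\|_{\rm TV}\le T^{-3}\big)\ge\exp(-e^{CL_T})\tag{3}
$$
*for $\eta=\eta_*$. For a Matérn covariance, (3) also holds whenever $|\log\eta|\le\sqrt{\log T}$.*

*Proof.* See Appendix B. ∎

This leads to the main result.

**Theorem 2 (Prediction).** *Assume (A1)–(A3), in either setting. With $P_0$-probability at least $1-1/T$,*
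$$
\operatorname{Reg}_T(\widehat\eta)\le e^{CL_T}
\qquad\text{and}\qquad
\Pi_{\widehat\eta}\Big(D_T(\theta)>\frac{e^{CL_T}}T\;\Big|\;y_{1:T}\Big)\le\frac1T .
$$

*Proof.* See Appendix A. ∎

In the black-box setting $f$ is not identifiable, since the state can be rotated. We therefore study recovery in the sensor setting. For bounded $f_0$, let $\rho_0$ be the stationary density of the true state, and set
$$
\|f-f_0\|_*^2=\int\min(1,|f-f_0|^2)\,\rho_0\,dx.
$$
Let $\mathbf e$ be the first unit vector. Let $\mathcal C_\beta$ be the class of functions with $|f-\mathbf e|\le\frac12$ and $|f(x)-f(x')|\le|x-x'|^\beta$.

**Theorem 3 (Recovery).** *Assume (A1)–(A3) in the sensor setting. Let $f_0$ be bounded and not almost everywhere zero. There is a sequence $\epsilon_T\to0$ such that*
$$
\Pi_{\widehat\eta}\big(\|f-f_0\|_*^2+|\sigma^2-\sigma_0^2|>\epsilon_T\mid y_{1:T}\big)\to0
$$
*in $P_0$-probability. If $\beta>0$, one can take $\epsilon_T=C(\log T)^{-\beta}$, and the convergence is uniform over $f_0\in\mathcal C_\beta$. This rate is minimax for $f$: even if $\sigma_0$ is known, every estimator $\widehat f$ satisfies*
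$$
\liminf_{T\to\infty}\sup_{f_0\in\mathcal C_\beta}P_0\big(\|\widehat f-f_0\|_*^2\ge c(\log T)^{-\beta}\big)\ge\tfrac12 .
$$

**Theorem 4 (Sharpness).** *Assume (A1)–(A3) in the sensor setting. Let $f_0(x)=\mathbf 1\{\mathbf e\cdot x>0\}\,\mathbf e$ be a relay. With probability tending to one,*
$$
\min_{\eta\in\mathcal H_T}\operatorname{Reg}_T(\eta)\ge T^{c/\log\log T}.
$$
*If the prior for $\sigma$ is replaced by a point mass at $\sigma_0$, then, with probability tending to one,*
$$
\min_{\eta\in\mathcal H_T}\operatorname{Reg}_T(\eta)\ge T^{c}.
$$

*Proof of Theorems 3 and 4.* See Appendix C. ∎

### B. Practical considerations

Theorems 2 and 4 show that learning the process noise variance can help even when its value is known. For the relay, fixing it at the true value turns a subpolynomial regret into a polynomial one.

The convergence theory in [1] guarantees only a stationary point of the marginal likelihood. Alternative (A3)(ii) shows that global maximization is unnecessary for a Matérn prior. Any data-dependent grid point in a wide range suffices.

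The results are asymptotic, and the constants grow with the dimension. They concern the exact GP prior and systems without inputs. We do not bound the error of a reduced-rank approximation or the number of PSAEM iterations.

## VI. Examples

### A. Systems with hard nonlinearities

Let $f_0(x)=Ax+N(x)$, with $\|A\|<1$ and $N$ bounded. If $N$ is a saturation and $g_0$ is Lipschitz, Theorem 2 gives the error $T^{-1}e^{C\sqrt{\log T}}$. If $N$ describes relay feedback or dry friction, or if $g_0$ is a uniform quantizer, it gives $T^{-1+C/\log\log T}$. The same procedure achieves both bounds without knowing which case applies.

### B. Noisy measurements of a scalar state

The two transition functions in the GP-SSM experiment of [1] are bounded, nonzero and Lipschitz. With the exact prior and a learned process variance, both Theorem 2 and Theorem 3 apply with $\beta=1$. The bound on the prediction error is almost $1/T$, while the bound on the squared error in $f$ is of order $1/\log T$.

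## VII. Conclusions

Under (A1)–(A3), the empirical Bayes GP-SSM predicts at an almost parametric rate without continuity of the true system. With a known sensor, it also identifies bounded nonzero dynamics and the process noise variance. Two questions remain open: whether the order $\sqrt{\log T}$ is sharp for Hölder systems, and whether this posterior can be sampled efficiently for long records.

## Appendix A: Proof of Theorem 2, prediction

We first record two facts used in all appendices. Let $X$ be a GP with covariance $\kappa$. Let $\|X\|_\alpha$ be the sum of its supremum norm and its $\alpha$-Hölder seminorm on a unit cube. Kolmogorov's criterion and Fernique's theorem [18] give
$$
\Pr(\|X\|_\alpha>u)\le Ce^{-cu^2}.\tag{4}
$$
Next, suppose that $n_\eta\ge0$ and $\int n_\eta(y_{1:T})\,dy_{1:T}\le\varepsilon$ for each $\eta\in\mathcal H_T$. Markov's inequality gives
$$
P_0\big(n_\eta\le u\varepsilon p_0\text{ for all }\eta\in\mathcal H_T\big)\ge1-T/u.\tag{5}
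$$

*Regret.* Let $\eta$ satisfy (3), and let $\bar p$ be the mixture of $p_\theta$ under $\Pi_\eta$ conditioned on the set in (3). Then $\bar p$ is within $T^{-3}$ of $p_0$ in total variation, so $P_0(\bar p<p_0/2)\le2T^{-3}$. Under (A3)(i), apply this to $\eta_*$. Under (A3)(ii), take a union bound over the admissible grid points. With probability at least $1-2T^{-2}$,
$$
p_{\widehat\eta}\ge e^{-r}p_0,\qquad r=e^{CL_T},\tag{6}
$$
where we take $C\ge1$. This proves the first claim. Note that $r$ exceeds every fixed power of $\log T$.

*Localization.* Write $p_\theta=p_\theta^{\rm in}+p_\theta^{\rm out}$. The first term is the contribution of paths on which all coordinates of $z_{1:T+1}$ and $y_{1:T}$ lie in $[-r,r]$. A path has this property if $|F|\le r/4$ on $[-r,r]^d$ and if $z_1$ and all noise terms have norm at most $r/4$. Since $\eta\ge1/T$, (4) gives
$$
\iint p_\theta^{\rm out}\,dy_{1:T}\,\Pi_\eta(d\theta)\le C(rT)^de^{-cr^2}\le e^{-3r}.
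$$
By (5), with probability at least $1-Te^{-r}$,
$$
\int p_\theta^{\rm out}\,d\Pi_\eta\le e^{-2r}p_0\quad\text{for all }\eta\in\mathcal H_T.\tag{7}
$$

*Maximal likelihood.* Cramér's inequality for Hermite polynomials states that $|\mathrm{He}_n(x)|e^{-x^2/4}\le C\sqrt{n!}$. Applied to (2), it gives
$$
|\partial^jq_\theta|\le C^{|j|+1}\sqrt{j!}
$$
for every multi-index $j$, uniformly in $\theta$.

Cover $[-r,r]^{2d+d_y}$ by unit cubes. On each cube, the Taylor polynomial of degree $\lceil r\rceil$ approximates $q_\theta$ to within $e^{-r}$. Round its coefficients to multiples of $e^{-2r}$, and choose one $q_\theta$ for each resulting collection of polynomials. This yields at most $\exp(r^C)$ transition densities $q_i$, such that every $q_\theta$ is within $4e^{-r}$ of some $q_i$ on the large cube.

Replacing each factor $q_\theta$ in $p_\theta^{\rm in}$ by $q_i+4e^{-r}$ gives an upper bound $u_i(y_{1:T})$. It satisfies
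$$
\int u_i\,dy_{1:T}\le\big(1+4e^{-r}(2r)^{d+d_y}\big)^T\le2.
$$
Apply Markov's inequality to $\sum_i u_i/p_0$. With probability at least $1-e^{-r}$,
$$
\sup_\theta p_\theta^{\rm in}/p_0\le e^{S},\qquad S=r^{C}.\tag{8}
$$

*Contraction.* Since $(1-x)e^x\le1$, successive conditioning gives $\mathbb E_0[\sqrt{p_\theta/p_0}\,e^{TD_T(\theta)}]\le1$. Hence, with probability at least $1-Te^{-r}$,
$$
\int\sqrt{p_\theta/p_0}\;e^{TD_T(\theta)}\,d\Pi_\eta\le e^r\quad\text{for all }\eta\in\mathcal H_T.
$$
By (8), $p_\theta^{\rm in}/p_0\le e^{S/2}\sqrt{p_\theta/p_0}$. The integral of $p_\theta^{\rm in}/p_0$ over $\{TD_T>S/2+3r\}$ is therefore at most $e^{-2r}$. By (6) and (7), this set has posterior mass at most $2e^{-r}$. Finally, $S/2+3r\le e^{CL_T}$ for a larger $C$, and the failure probabilities sum to less than $1/T$. ∎

## Appendix B: Proof of Theorem 1, prior mass

Choose the parameters of Section IV-B as follows.

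- If $\beta=0$, let $k$ be the smallest even integer above $30L_T$, and let $h=1$.
- If $\beta>0$, let $k$ be the smallest even integer above $4L_T/\sqrt\beta$, and let $h=2^{-k}$.

Set $b=(dB+1)h^\beta$. By (A2), $b$ bounds the oscillation on a cell, and
$$
|F_0(x)-F_0(x')|\le b(1+|x-x'|/h),\qquad |F_0(x)|\le C(1+|x|).\tag{9}
$$
The numbers $R$, $1/h$ and $1/b$ are at most $e^{Ck}$. Moreover, for every fixed $C$,
$$
(Cb/\sqrt k)^k\le T^{-10}.\tag{10}
$$

**Lemma 1.** *Suppose that $F$ is within $T^{-5}$ of a matching function, uniformly on $Q$. Suppose also that each unknown variance is within $T^{-5}$ of its true value minus $b^2/k$. Then $\|P_\theta-P_0\|_{\rm TV}\le T^{-3}$.*

*Proof.* Let $q_\theta^Q$ be (2) with the integral restricted to $Q$. By (A2), the true states are uniformly sub-Gaussian, so $P_0(x_t\notin Q)\le Ce^{-cR^2}$. The density of $z_t$ is at most $(2\pi v)^{-d/2}$. Coupling the two chains one step at a time gives
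$$
\|P_\theta-P_0\|_{\rm TV}\le CT\big(\|q_\theta^Q-q_0^Q\|_1+e^{-cR^2}\big),\tag{11}
$$
where the norm integrates over $(z,z',y)$. Changing $F$ and the variances by $T^{-5}$ changes $q_\theta^Q$ by at most $C|Q|T^{-5}$ in this norm. It remains to treat a matching $F$ with exactly reduced variances.

Let $\Phi$ be the Gaussian density in $(z,z',y)$ that appears in (2), with the reduced variances. Let $A$ be the linear map taking $(x,F)$ to $(x,f,g)$. Then
$$
q_\theta^Q=\int_Q\Phi\big(\cdot-A(x,F(x))\big)dx,\qquad
q_0^Q=\int_Q\mathbb E\,\Phi\big(\cdot-A(x,F_0(x)+b\zeta/\sqrt k)\big)dx.
$$
In each cell, expand both integrands about $(x_c,F_0(x_c))$ to degree $k-1$. The polynomial terms cancel, because $F$ matches.

A $k$th directional derivative of $\Phi$ has $L^1$ norm at most $C^k\sqrt{k!}$. In the local coordinates $(\xi,u)$, the remainder therefore has $L^1$ norm at most $(Cb)^k|(\xi,u)|^k/\sqrt{k!}$. Since $k$ is even, $|(\xi,u)|^k$ is one of the matched polynomials, and its mean under $\mu_c$ is at most $C^k$. Hence
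$$
\|q_\theta^Q-q_0^Q\|_1\le|Q|(Cb/\sqrt k)^k.
$$
The claim follows from (10) and (11). ∎

Let $K_\eta$ be $\kappa(\cdot/\eta)$, normalized to a probability density. The next lemma is the central step.

**Lemma 2.** *There are $C_1\ge1$, $n\le e^{C_1k}$ and functions $G^a$, $a\in[-1,1]^n$, supported in $Q^+$, with*
$$
\|G^a\|_\infty\le CR,\qquad \|G^a-G^{a'}\|_\infty\le|a-a'|_\infty,
$$
*such that the following holds. If $\eta\le e^{-C_1k}$ and $Z$ is continuous with $\sup_Q|Z|\le e^{-C_1k}$, then $Z+K_\eta*G^a$ matches for some $a$.*

*Proof. Step 1: a basis.* Polynomials in $\xi$ alone are matched automatically. Fix a cell, and consider the polynomials $P(\xi,u)$ of degree at most $k$ with $P(\xi,0)=0$. Choose a basis $P_1,\dots,P_N$ of this space such that
$$
\mu_c(\nabla_uP_i\cdot\nabla_uP_l)=\mathbf 1\{i=l\}.
$$
Since $|U_c[F_0]|\le1$, the density of $\mu_c$ is at least $e^{-Ck}$ on $\mathcal I\times[-1,1]^{d'}$. For a polynomial of degree at most $k$, the sum of the absolute coefficients is at most $e^{Ck}$ times the $L^2$ norm on this box, as a Legendre expansion shows. Apply this to $\nabla_uP_i$, which determines $P_i$. We obtain a constant $C_2$, the same for all cells, such that $N\le e^{C_2k}$ and
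$$
|P_i|,\ |\nabla P_i|,\ \|\nabla^2P_i\|\le e^{C_2k}(1+|u|)^k\qquad(\xi\in\mathcal I).
$$
For a constant $M\ge8$, put $W=e^{C_2k}(1+2M)^k$. Then $W$ bounds $N$, and it bounds these three quantities when $|u|\le2M$.

*Step 2: approximate matching.* Call the functions $P_i$ and $\nabla_uP_i\cdot\nabla_uP_l$ test functions. Replace $\zeta$ by $\bar\zeta=\zeta\mathbf 1\{|\zeta|\le M\sqrt k\}$ in the definition of $\mu_c$. By the Cauchy–Schwarz inequality, the mean of each test function changes by at most
$$
2e^{2C_2k}\,\mathbb E\big[(2+|\zeta|/\sqrt k)^{2k};\,|\zeta|>M\sqrt k\big]\le e^{Ck-M^2k/8},
$$
with $C$ independent of $M$. Fix $M$ so large that this is at most $W^{-12}/2$. This is possible because $k^{-1}\log W$ grows only logarithmically in $M$.

Divide $\mathcal I$ into $m^d$ equal cubes, with $m=\lceil W^{32}\rceil$. Independently in each cube $j$, draw a uniform point $\xi_j$ and set $u_j=U_c[F_0](\xi_j)+\bar\zeta_j/\sqrt k$. Let $\widehat\mu_c$ be the empirical law of the pairs $(\xi_j,u_j)$.

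There are at most $2W^2$ test functions, and each empirical mean has variance at most $W^4/m$. By Chebyshev's inequality and a union bound, some realization satisfies
$$
|\widehat\mu_c(P)-\mu_c(P)|\le W^{-12}\quad\text{for all test functions }P.\tag{12}
$$
Fix such a realization in every cell.

*Step 3: corrections.* Index the coordinates of $a$ by pairs $(c,i)$. On cube $j$ of cell $c$, set
$$
G^a=F_0(x_c)+b(u_j+\Delta_j),\qquad
\Delta_j=W^{-6}\sum_l a_{c,l}\nabla_uP_l(\xi_j,u_j).
$$
Set $G^a=F_0$ on $Q^+\setminus Q$, and $G^a=0$ elsewhere. Since $|u_j|\le M+1$ and $|\Delta_j|\le W^{-4}|a|_\infty$, the stated bounds on $G^a$ hold. Taylor's formula and (12) give
$$
\Big|m^{-d}\sum_jP_i(\xi_j,u_j+\Delta_j)-\mu_c(P_i)-W^{-6}a_{c,i}\Big|
\le2W^{-12}+\tfrac12W^{-7}\le W^{-7}.\tag{13}
$$
Replacing the average in (13) by $\int_{\mathcal I}P_i(\xi,U_c[G^a](\xi))\,d\xi$ costs at most $\sqrt d\,W/m\le W^{-7}$.

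*Step 4: smoothing.* Put $F^a=Z+K_\eta*G^a$. On $Q^+$ we have $|G^a-F_0|\le(M+3)b$. By (9) and the first moment condition in (A1), for $x$ in cell $c$,
$$
|F^a(x)-F_0(x_c)|\le|Z(x)|+(M+5)b+CR\eta+Cb\eta/h.
$$
Thus $|U_c[F^a]|\le2M$ if $C_1$ is large.

The function $G^a$ is constant on cubes of side $h/m$. At points farther than $\sqrt\eta$ from their boundaries, $|K_\eta*G^a-G^a|\le CR\sqrt\eta$. The remaining points form a fraction at most $2dm\sqrt\eta/h$ of each cell. Replacing $G^a$ by $F^a$ in the integral therefore costs at most
$$
\frac Wb\Big(e^{-C_1k}+\frac{CRm\sqrt\eta}h\Big).
$$
This is at most $W^{-7}$ for a sufficiently large constant $C_1$.

*Step 5: exact matching.* Define
$$
\Psi_{c,i}(a)=W^6\Big(\int_{\mathcal I}P_i(\xi,U_c[F^a](\xi))\,d\xi-\mu_c(P_i)\Big).
$$
The map $\Psi$ is continuous. Steps 3 and 4 show that $|a-\Psi(a)|_\infty\le3/W\le1$. By Brouwer's theorem, $a\mapsto a-\Psi(a)$ has a fixed point in $[-1,1]^n$. At that point $\Psi(a)=0$, so $F^a$ matches. ∎

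*Proof of Theorem 1.* Let $\eta_*$ be the largest power of $2$ not exceeding $e^{-C_1k}$. It belongs to $\mathcal H_T$, because $k=o(\log T)$. Let $\eta$ be one of the length scales in the theorem, so that $1\le\eta/\eta_*\le e^{Ck}$.

Write $\|\cdot\|_\eta$ for the Cameron–Martin norm of the GP, and put $\phi^a=K_{\eta_*}*G^a$. The reproducing property and Young's inequality give
$$
\|\phi^a\|_{\eta_*}^2\le\frac{\|G^a\|_2^2}{\eta_*^d\int\kappa}\le e^{Ck}.
$$
For a Matérn covariance of order $\nu$, comparison of spectral densities gives $\|\cdot\|_\eta\le(\eta/\eta_*)^\nu\|\cdot\|_{\eta_*}$. Hence $\|\phi^a\|_\eta^2\le e^{Ck}$ in all cases.

Put $\varepsilon=e^{-C_1k}$ and $\mathcal B=\{Z:\sup_Q|Z|\le\varepsilon\}$. Cover $Q$ by $e^{O(k)}$ cubes of side $c\eta_*\varepsilon^{1/\alpha}$. By (4), a coordinate of the GP oscillates by at most $\varepsilon/(2d')$ on a given cube with probability at least $1/2$. Its absolute value at the center is at most $\varepsilon/(2d')$ with probability at least $c\varepsilon$. Closed symmetric convex sets are positively correlated under a centered Gaussian measure [19]. Multiplying these probabilities gives
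$$
\Pi_\eta(\mathcal B)\ge\exp(-e^{Ck}).
$$

Let $\mathcal G$ be the set of functions at uniform distance less than $T^{-5}$ on $Q$ from a matching function. Choose a net in $[-1,1]^n$ of radius less than $T^{-5}$, with at most $(2T^5)^n$ points. By Lemma 2, the translates $\mathcal G-\phi^a$, with $a$ in the net, cover $\mathcal B$. The Cameron–Martin formula [18] and the Cauchy–Schwarz inequality give
$$
\Pi_\eta(\mathcal G-\phi^a)\le\Pi_\eta(\mathcal G)^{1/2}\exp(\|\phi^a\|_\eta^2/2).
$$
Therefore
$$
\Pi_\eta(\mathcal G)\ge\Pi_\eta(\mathcal B)^2\,(2T^5)^{-2n}\exp(-e^{Ck})\ge\exp(-e^{C'k}).
$$
Since $b^2/k\to0$, the variances required in Lemma 1 have prior probability at least $cT^{-10}$. Lemma 1 and $k=O(L_T)$ now give (3). ∎

## Appendix C: Proofs of Theorems 3 and 4, recovery and sharpness

We work in the sensor setting, with $|f_0|\le B$ and $f_0$ not almost everywhere zero. The density $\rho_0$ is a Gaussian mixture with bounded means. It is therefore bounded, and bounded below on compact sets. It also satisfies $|\nabla\log\rho_0(x)|\le C(1+|x|)$ and $\rho_0(Q^c)\le Ce^{-cR^2}$.

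In this appendix $\xi$ and $\omega$ denote frequencies. Put
$$
\Delta=\sigma_0^2-\sigma^2,\qquad\delta=T^{-c_1},\qquad\Omega=c_2\sqrt{\log T}.
$$
We say that $\theta$ *fits* if
$$
\Big|\int\rho_0\,\psi\,\big(e^{i\omega\cdot f}-e^{-\Delta|\omega|^2/2}e^{i\omega\cdot f_0}\big)dx\Big|\le\delta\tag{14}
$$
for all $|\omega|\le\Omega$, both for $\psi=\rho_0$ and for $\psi=e^{i\xi\cdot x}$ with $|\xi|\le\Omega$.

**Lemma 3.** *For suitable $c_1,c_2>0$, there are events $A_T$, determined by $y_{1:T}$, such that $P_0(A_T)\to1$ and $P_\theta(A_T)\le2e^{-c\sqrt T}$ whenever $\theta$ does not fit.*

*Proof.* Let $\widehat\chi(\xi,\omega)$ be the average of $e^{i\xi\cdot y_t+i\omega\cdot y_{t+1}}$ over $2\le t<T$. Define
$$
\chi_{\rho,\theta}=e^{-\sigma^2|\omega|^2/2}\int\rho\,e^{i\xi\cdot x+i\omega\cdot f}dx,\qquad 
\Gamma=e^{-\tau^2(|\xi|^2+|\omega|^2)/2}.
$$
Put $\Omega_1=\sqrt{\log T}/(4\tau)$ and $\mathcal D=\{|\xi|,|\omega|\le\Omega_1\}$. Then $\Gamma\ge T^{-1/16}$ on $\mathcal D$. Let
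$$
A_T=\Big\{\sup_{\mathcal D}|\widehat\chi-\Gamma\chi_{\rho_0,\theta_0}|\le T^{-1/4}\Big\}.
$$
Since $f_0$ is bounded, the true chain $(x_t,y_t,x_{t+1},y_{t+1})$ satisfies Doeblin's condition. By [20], an average of a fixed bounded function deviates from its stationary mean by more than $u\ge C/T$ with probability at most $Ce^{-cTu^2}$. Apply this on a grid of mesh $1/T$ in $\mathcal D$. With probability tending to one, $\max_t|y_t|\le\log T$, which controls the error between grid points. Thus $P_0(A_T)\to1$.

Under any $\theta$, condition the $t$th summand of $\widehat\chi$ on $(x_{1:t-1},y_{1:t-1})$. The average of these conditional means is $\Gamma\chi_{\bar\rho,\theta}$, where $\bar\rho$ is the average of the densities $\varphi_{\sigma^2}(\cdot-f(x_{t-1}))$. Splitting even and odd $t$ writes $\mathcal M=\widehat\chi-\Gamma\chi_{\bar\rho,\theta}$ as a sum of two martingale averages with bounded increments. Azuma's inequality gives $\mathbb E_\theta e^{cT|\mathcal M|^2}\le2$ at every frequency.

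Suppose that $P_\theta(A_T)>2e^{-c\sqrt T}$, and fix a point of $\mathcal D$. Let $\pi$ give half its mass to that point and spread the other half uniformly over $\{|\xi|\le\Omega_1,\ \omega=0\}$. By Jensen's and Markov's inequalities, some outcome in $A_T$ has $\int|\mathcal M|^2d\pi\le T^{-1/2}$. For this outcome,
$$
\int|\chi_{\bar\rho,\theta}-\chi_{\rho_0,\theta_0}|^2d\pi\le4T^{-3/8}.
$$
At $\omega=0$, the two functions are the Fourier transforms of $\bar\rho$ and $\rho_0$. Both are bounded by $e^{-v_-|\xi|^2/2}$. Plancherel's theorem therefore gives $\|\bar\rho-\rho_0\|_2\le T^{-c}$, and hence
$$
\|\bar\rho-\rho_0\|_1\le2|Q|^{1/2}\|\bar\rho-\rho_0\|_2+2\rho_0(Q^c)\le T^{-c'}.
$$
It follows that $|\chi_{\rho_0,\theta}-\chi_{\rho_0,\theta_0}|\le T^{-c''}$ at the chosen point, and so throughout $\mathcal D$.

For $\psi=\rho_0$, use Fourier inversion. The frequencies $|\xi|>\Omega_1$ contribute at most a negative power of $T$. Finally, multiply by $e^{\sigma^2|\omega|^2/2}\le T^{v_+c_2^2/2}$. For small $c_1$ and $c_2$, this gives (14). ∎

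Let $\Theta_\Lambda$ be the set of $\theta$ that fit and satisfy $|f(x)-f(x')|\le\Lambda|x-x'|^\alpha$ on $Q^+$.

**Lemma 4.** *Let $\Lambda$ be deterministic, with $(\log T)^2\le\Lambda\le T^{1/3}$. For any prior on $\sigma^2\in V$, with probability tending to one,*
$$
\int_{\Theta_\Lambda^c}p_\theta\,d\Pi_\eta\le e^{-c\Lambda}p_0\quad\text{for all }\eta\in\mathcal H_T.
$$

*Proof.* Choose $\omega$ such that $\sin(\omega\cdot f_0)$ is not almost everywhere zero. By uniqueness of Fourier transforms, there is a $\xi$ for which
$$
\Psi(f)=\int\rho_0\,e^{i\xi\cdot x}\sin(\omega\cdot f)\,dx
$$
is nonzero at $f_0$. By (14), $|\Psi(f)|\ge c$ whenever $\theta$ fits.

The prior mean of $\Psi$ is zero. The spectral density of the GP is at most $C\eta^d$, so
$$
|\Psi(f+\phi)-\Psi(f)|\le C\|\phi\|_2\le C\eta^{d/2}\|\phi\|_\eta .
$$
A real functional with Lipschitz constant $l$ in the Cameron–Martin norm deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2l^2)}$ [18]. Hence $\Pi_\eta(\theta\text{ fits})\le4e^{-c\eta^{-d}}$. If $\eta<1/\Lambda$, this is at most $4e^{-c\Lambda}$.

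If $\eta\ge1/\Lambda$, cover $Q^+$ by overlapping cubes of side $\eta$ and apply (4). The Hölder condition fails with probability at most
$$
C(R\Lambda)^de^{-c\Lambda^2\eta^{2\alpha}}\le e^{-c'\Lambda}.
$$
In both cases, $\Pi_\eta(\theta\text{ fits},\ \theta\notin\Theta_\Lambda)\le e^{-c\Lambda}$. By Lemma 3, the function $n_\eta=\mathbf 1_{A_T}\int_{\Theta_\Lambda^c}p_\theta\,d\Pi_\eta$ has integral at most $e^{-c\Lambda}+2e^{-c\sqrt T}$. Now apply (5) with $u=T^2$. ∎

The next lemma limits the amount of noise that a function of moderate roughness can imitate. For a trigonometric polynomial $H$, let $\|H\|_A$ be the sum of the absolute values of its coefficients. Write $u=\mathbf e\cdot f$ and $u_0=\mathbf e\cdot f_0$, and let $\zeta$ now be a scalar standard normal variable. Suppose that $\Delta=s^2>0$, that the frequencies of $H$ are at most $\Omega$, and that $\|H\|_A\le\delta^{-1/2}$. Then (14) gives
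$$
\Big|\int\rho_0\,\psi\,\big(H(u)-\mathbb EH(u_0+s\zeta)\big)dx\Big|\le\delta^{1/2},\qquad\psi\in\{1,\rho_0\}.\tag{15}
$$

**Lemma 5.** *Let $\theta\in\Theta_\Lambda$, with $\Lambda\ge\log T$, and put $L=\log\Lambda$.*

*(a) For each $K$ there is an $\varepsilon>0$ such that $L\le K\ell_T$ implies $\Delta\le(\log T)^{-\varepsilon}$.*

*(b) There are $c_0,C_0>0$ such that $L\le c_0\ell_T$ implies $\Delta\le C_0L/\ell_T^2$.*

*Proof.* Suppose that $\Delta=s^2$ exceeds the claimed bound. We construct a test function whose second moment is too large for a function in $\Theta_\Lambda$.

Let $K_1\ge d$ be a constant, fixed at the end of the proof. Put $\gamma=\sqrt{K_1L}$ and $\lambda=2\gamma/s$. Let $n$ be the smallest even integer above $12\lambda B+60\gamma^2$, and define
$$
H(z)=\Big(1+\frac{\lambda}{n\varpi}\sin\varpi z\Big)^n,\qquad \varpi=\frac{\min(\lambda,\Omega/2)}n .
$$
The frequencies of $H$ and $H^2$ are at most $\Omega$. Both $\|H\|_A$ and $\|H^2\|_A$ are at most $(2+2\lambda/\Omega)^{2n}$, which we bound as follows.

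- In case (a), take $\varepsilon<1/2$. Then $\lambda\le(\log T)^{(1+\varepsilon)/2}$ and $n\le61K_1K\ell_T$. The bound is at most $T^{122K_1K\varepsilon}$.
- In case (b), $\lambda\le2\sqrt{K_1/C_0}\,\ell_T$. The bound is at most $T^{2n/\ell_T}$, and $n/\ell_T$ is as small as we wish if $C_0$ is large and $c_0$ is small.

For suitable $\varepsilon,c_0,C_0$, depending on $K_1$, (15) therefore applies to both $H$ and $H^2$. In both cases $\lambda\le\Lambda$ and $e^n=T^{o(1)}$.

*Lower bound.* We have $0\le H(z)\le e^{\lambda|z|}$ everywhere. For $|z|\le n/(2\lambda)$, we have $\lambda/2\le(\log H)'\le2\lambda$. Fix $|a|\le B$, and put $Y=H(a+s\zeta)$ and $\mathcal E=\{|s\zeta|\le n/(4\lambda)\}$. Restricting to $|\zeta|\le1$ for the first bound, and using a Chernoff bound for the second, gives
$$
\mathbb E[Y;\mathcal E]\ge\tfrac12e^{-2\lambda B-4\gamma},\qquad
\mathbb E[Y;\mathcal E^c]\le2e^{\lambda B+8\gamma^2-n/4}.
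$$
By the choice of $n$, $\mathbb E[Y;\mathcal E]\ge\frac12\mathbb EY$ and $\mathbb EY\ge e^{-n}$. Also $B+s\gamma\le n/(4\lambda)$. Shifting $\zeta$ by $\gamma$ and then applying the Cauchy–Schwarz inequality gives
$$
\mathbb EY^2\ge e^{\lambda s\gamma-\gamma^2/2}\,\mathbb E[Y^2e^{-\gamma\zeta};\mathcal E]
\ge e^{\gamma^2}\,\mathbb E[Y;\mathcal E]^2\ge\tfrac14e^{\gamma^2}(\mathbb EY)^2.
$$
Put $J(x)=\rho_0(x)H(u(x))$. Integrate the last inequality against $\rho_0^2$ with $a=u_0(x)$, apply the Cauchy–Schwarz inequality on $Q$, and use (15). The errors $\delta^{1/2}$ and the contributions from $Q^c$ are negligible compared with $e^{-2n}/|Q|=T^{-o(1)}$. We obtain
$$
\int J\ge\tfrac12e^{-n},\qquad \int_QJ^2\ge\frac{c\,e^{\gamma^2}}{|Q|}\Big(\int J\Big)^2.\tag{16}
$$

*Upper bound.* Let $x_*$ maximize $J$ on $Q$. By (16), $J(x_*)\ge e^{-n}/(4|Q|)$, so $H(u(x_*))\ge e^{-3n}$. The base of the $n$th power in $H$ thus has modulus at least $e^{-3}$ at $u(x_*)$. That base is $\lambda/n$-Lipschitz. Hence $H(u(x))\ge\frac12H(u(x_*))$ whenever $\lambda|u(x)-u(x_*)|\le e^{-3}/2$.

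The Hölder condition and the bound on $\nabla\log\rho_0$ now give $J\ge J(x_*)/4$ on a ball of radius $\Lambda^{-C}$ about $x_*$. Therefore
$$
\int_QJ^2\le J(x_*)\int J\le\Lambda^{C}\Big(\int J\Big)^2.
$$
Together with (16), this gives $\gamma^2\le CL$, with $C$ independent of $K_1$. Choosing $K_1>C$ gives a contradiction. ∎

**Lemma 6.** *There is a deterministic sequence $a_T\to0$, with $a_T\le C(\log T)^{-\beta}$ if $\beta>0$, such that every $\theta$ that fits satisfies*
$$
|\Delta|+\|f-f_0\|_*^2\le C\big(a_T+\max(\Delta,0)\big).
$$

*Proof.* Let $S$ be a Schwartz probability density whose Fourier transform is supported in the unit ball, and put $S_\Omega(x)=\Omega^dS(\Omega x)$. For $|\omega|\le1$, define
$$
\psi_\omega=S_\Omega*(\mathbf 1_Qe^{i\omega\cdot f_0}),\qquad
a_T=\delta^{1/2}+\sup_{|\omega|\le1}\int\rho_0|e^{i\omega\cdot f_0}-\psi_\omega|^2 .
$$
By Jensen's inequality, the supremum is at most
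$$
\iint\rho_0(x)S_\Omega(x')\big(|f_0(x)-f_0(x-x')|^2+\mathbf 1\{x-x'\notin Q\}\big)dx'dx.
$$
This tends to zero by continuity of translation in $L^2_{\rm loc}$. It is $O(\Omega^{-2\beta})$ if $\beta>0$.

The function $\psi_\omega$ is a superposition of frequencies $|\xi|\le\Omega$, with total weight at most $C|Q|\Omega^d$. Expanding the squares and using (14) gives
$$
\int\rho_0|e^{i\omega\cdot f}-\psi_\omega|^2
=2\big(1-e^{-\Delta|\omega|^2/2}\big)\operatorname{Re}\int\rho_0\,\overline{\psi_\omega}\,e^{i\omega\cdot f_0}+O(a_T).
$$
The real part on the right lies in $[\frac12,1]$. The left side is nonnegative, so taking $|\omega|=1$ gives $\Delta\ge-Ca_T$. The triangle inequality also gives
$$
\int\rho_0|e^{i\omega\cdot f}-e^{i\omega\cdot f_0}|^2\le C\big(a_T+\max(\Delta,0)\big).
$$
Finally, the average of $|e^{i\omega\cdot z}-1|^2$ over $|\omega|\le1$ is at least $c\min(1,|z|^2)$. ∎

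*Proof of Theorem 3.* Take $\Lambda=r^2$, with $r$ from (6). By Lemma 4, the posterior mass of $\Theta_\Lambda^c$ is at most $e^{r-cr^2}$ with probability tending to one. Here $\log\Lambda=O(L_T)$. Lemmas 5(a) and 6 give consistency. If $\beta>0$, Lemma 5(b) gives
$$
\Delta\le C(\log\log T)^2(\log T)^{-3/2}=o(1/\log T),
$$
and Lemma 6 gives the rate. On $\mathcal C_\beta$, we can take $\xi=0$ and $\omega=\mathbf e$ in Lemma 4. All other constants depend on $f_0$ only through $B$ and $\beta$, which proves uniformity.

For the lower bound, let $N=C\sqrt{\log T}$ and
$$
f_\pm(x)=\big(1\pm\tfrac12N^{-\beta}\sin(N\,\mathbf e\cdot x)\big)\mathbf e\in\mathcal C_\beta.
$$
Given $(z_t,y_t)$, the state $x_t$ is Gaussian with covariance $v\tau^2(v+\tau^2)^{-1}I$. The law of $N\,\mathbf e\cdot x_t$ modulo $2\pi$ is therefore within $Ce^{-cN^2}$ of uniform in total variation. Under a uniform phase, $f_+$ and $f_-$ have the same distribution. Stepwise coupling gives
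$$
\|P_+-P_-\|_{\rm TV}\le CTe^{-cN^2},
$$
which tends to zero if the constant in $N$ is large. Both stationary densities are bounded below on the unit cube, where $\int|f_+-f_-|^2\ge cN^{-2\beta}$. Le Cam's two-point argument completes the proof. ∎

*Proof of Theorem 4.* For the first claim, take $\Lambda=e^{\varepsilon\ell_T}$. For the second, take $\Lambda=T^\varepsilon$ and restrict to $\Delta=0$. By Lemma 4, it suffices to show that $\Theta_\Lambda$ contains no such parameter when $\varepsilon$ is small.

Suppose that it contains $\theta$. Lemma 6, together with Lemma 5(b) in the first case, gives $\|f-f_0\|_*=o(1)$. The continuous function $u=\mathbf e\cdot f$ therefore takes the value $1/2$ somewhere in $[-1,1]^d$. The Hölder condition gives
$$
\rho_0\big(\tfrac14\le u\le\tfrac34\big)\ge\Lambda^{-C_3},\tag{17}
$$
with $C_3$ independent of $\varepsilon$.

If $\Delta\le0$, apply (14) with $\psi=1$ and $\omega=2\pi\mathbf e$. Since $u_0\in\{0,1\}$, this gives $\int\rho_0(1-\cos2\pi u)\le\delta$. That contradicts (17) when $\varepsilon<c_1/C_3$, and proves the second claim.

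It remains to treat $\Delta=s^2>0$ in the first case. Put $n=\lceil\log\Lambda\rceil$ and $A=\log T$, and define
$$
H(z)=\Big(8A^2\sin\frac zA\,\sin\frac{z-1}A\Big)^{2n}.
$$
Its frequencies are at most $4n/A\le\Omega$, and $\|H\|_A\le(8A^2)^{2n}\le T^{5\varepsilon}$. Thus (15) applies for small $\varepsilon$. We have $H\ge1$ on $[\frac14,\frac34]$, and $0\le H(z)\le(8|z||z-1|)^{2n}$ everywhere.

Lemma 5(b) gives $s^2n\le C\varepsilon^2$. For $a\in\{0,1\}$, Gaussian moment bounds then give
$$
\mathbb EH(a+s\zeta)\le(Cs^2n)^n+(Cs^2n)^{2n}\le2(C'\varepsilon^2)^n.
$$
By (15) and (17),
$$
\Lambda^{-C_3}\le2(C'\varepsilon^2)^{\log\Lambda}+\delta^{1/2}.
$$
Since $\Lambda=T^{o(1)}$, this fails for large $T$ once $C'\varepsilon^2\le e^{-C_3-1}$. ∎
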